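\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gb}{\bar g}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Ldim}{Ldim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Learning to keep a unicycle near a path from finitely many near-collisions when a safe monotonic score function exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a robot with unicycle kinematics can learn to stay near an unknown path of bounded curvature from its own near-collisions.
The robot receives raw measurements through a sensor map that may change at every frame.
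It is told only when, and on which side, it has left the allowed range of offsets and headings, after which it is realigned with the path.
We assume that a known class of score functions contains one whose sign, under each fixed sensor map, is monotonic in the state and is a safe full-lock steering command from every aligned start.
The key result is that each failure then labels one measurement correctly: the last one at which the robot was not steering fully away.
As a consequence, the least lifetime number of failures that a deterministic learner can guarantee equals the Littlestone dimension of the class, which is also the optimal mistake bound when a teacher labels every measurement.
For linear scores with margin $\mu$ and measurements of norm at most $R$, a continuous controller with a perceptron update fails at most $3R^2/\mu^2$ times.
If the safe score need not be monotonic, a class of dimension $m$ can force $e^{\Omega(m)}$ failures on any learner, at a frame rate proportional to $m$.
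\end{abstract}

\section{Introduction}
A mobile robot in a hallway or on a trail must keep close to a path that it perceives only through a camera or a range sensor.
Classical controllers feed back the offset and heading relative to the path~\cite{wit}.
These coordinates are hard to extract from images.
Methods that learn to extract them with guarantees use state-labeled data~\cite{dean}, or a fixed sensor from which the state can be decoded~\cite{mhammedi}.

Clark, Hariprasad and Poonawala~\cite{clark} avoid state estimation by reducing each measurement to a scalar score and steering by it.
For suitable gains, they prove local asymptotic stability on straight paths when the score vanishes on the path and decreases in both heading and offset.
Their guarantee begins once such a score is available.
The score in their experiments was trained on images labeled from hand measurements of the pose, and they propose as future work to obtain it by reinforcement learning from near-collisions.

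Learning to steer from failures has a long empirical history~\cite{barto,verschure,gandhi,kahn}.
These methods place blame on the moments before a failure, and they do not bound the number of failures.
The difficulty is that the fatal command may have been given many frames earlier, while the later commands were correct or irrelevant.
Indeed, knowing a policy class that contains an optimal policy does not, in general, make reinforcement learning tractable~\cite{kal,kls}.

Guarantees are known when the learner has more information.
Yakubovich's finitely convergent algorithms~\cite{bondarko} and the model chasing of Ho et al.~\cite{ho} bound the total number of violations of a control goal, and are the closest to our work in spirit.
They fit parameters to measured states or outputs of the plant.
Castellano et al.~\cite{castellano} learn from a binary damage signal in finite decision processes with observed states.
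Other methods query an expert for the correct action~\cite{ross,plaut}, or an oracle for the safety of an action~\cite{bennett}; the bounds in~\cite{plaut} also involve the Littlestone dimension.

We would like a finite bound for a robot that has no state measurement, no measurement model and no teacher, in surroundings whose appearance keeps changing.

\paragraph*{Contributions}
This paper obtains such a bound when failures are reported with their side and are followed by a realignment.
We assume that the class being searched contains a score whose sign is monotonic and safe (Definition~\ref{def:valid}).
The conditions of~\cite{clark}, with uniform slope bounds, imply this assumption under an explicit inequality.
The main contribution is an exact solution of the credit assignment problem: every failure, under any controller, identifies a frame on whose label all such scores agree (Theorem~\ref{thm:label}).
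It follows that the optimal number of failures of a deterministic learner equals the optimal number of mistakes in fully supervised online classification (Theorem~\ref{thm:main}).
For linear scores with a margin, the control law of~\cite{clark} with a clipped score needs only one vector addition per failure (Theorem~\ref{thm:linear}).
These bounds have no further dependence on the distance driven, the frame rate or the number of sensor maps.
Finally, when monotonicity is dropped and the frame rate grows with the dimension of the class, the number of failures can be exponential (Theorem~\ref{thm:hard}).

The online classification algorithms that we use are classical~\cite{littlestone,novikoff,freund}.
So is the comparison of trajectories under extremal inputs in monotone systems~\cite{angeli,ghaemi}.
What is new is the passage from a failure to a correct label.

\section{Path-Following Problem}
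\label{sec:problem}
Let $d$ be the signed offset of the robot from the path, and $\theta$ its heading relative to the path, both positive to the left.
The forward velocity is $v>0$ and the angular velocity is $\omega$.
We use the distance $t$ traveled by the robot as the independent variable.
The unicycle kinematics in path coordinates~\cite{wit} become
\begin{equation}
\label{eq:dyn}
\dot\theta = u+g,\qquad \dot d=\sin\theta,
\end{equation}
where $u=\omega/v$ is the steering command, and $g=-\rho\cos\theta/(1-\rho d)$ is due to the path curvature $\rho$.
The state $x=(\theta,d)$ must stay in
\[
X=(-\theta^*,\theta^*)\times(-d^*,d^*),\qquad \theta^*\le\pi/2 .
\]
As suggested in~\cite{clark}, we treat $g$ as a disturbance.
It may be any measurable signal, and
\[
|u|\le\kappa,\qquad |g|\le\gb,\qquad 0<\gb<\kappa .
\]
This covers every path with $|\rho|\le\gb/(1+\gb d^*)$.
We call $u=\pm\kappa$ \emph{full lock}.

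A \textbf{run} is a solution of~\eqref{eq:dyn} from an \textbf{aligned} state $(0,d_0)\in X$.
The sensor delivers \textbf{frames} at instants $0=t_0<t_1<\cdots$, which do not accumulate and have gaps at most $h$.
The command $u_k$ chosen at frame $k$ is held until the next frame.

A run ends in \textbf{failure} at the first $T$ with $x(T)\notin X$.
The \textbf{side} of the failure is $\sigma=+1$ (left) if $d(T)=d^*$ or $\theta(T)=\theta^*$, and $\sigma=-1$ (right) if $d(T)=-d^*$ or $\theta(T)=-\theta^*$.
Since $T$ is the first exit time,
\begin{equation}
\label{eq:exit}
\sigma\,\theta(T)\ge0,
\end{equation}
and so the two cases exclude each other.
A run may also last forever, or be stopped at any time without failure.

The problem is to keep the \textbf{total number of failures} small over an unlimited sequence of runs.
The robot cannot avoid failures by standing still.

\section{Sensor-driven Learning Control}
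\subsection{Sensor Maps and Learners}
A \textbf{sensor map} is any function $H\colon X\to Y$, where $Y$ is the set of measurements.
At frame $k$ the robot receives $y_k=H_k(x(t_k))$, where $H_k$ belongs to an unknown family $\cH$.
Different members of $\cH$ describe different walls, lighting or noise.
They need not be continuous or injective.

The \textbf{environment} chooses the starts, frame instants, disturbances, sensor maps and stops.
Its choices may be random, and may depend on everything that has happened, including the current command.
A \textbf{learner} chooses the commands.
It observes only the frame instants, the measurements, the instants at which runs end, and the side of each failure.

\subsection{Conditions on Score Functions}
We order states componentwise, and set $\sign 0=+1$.

\begin{definition}
A \textbf{steering rule} is a map $\pi\colon X\to\{\pm1\}$.
It is \textbf{monotonic} if $x\le x'$ implies $\pi(x)\ge\pi(x')$.
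It is \textbf{safe} if no run with $u_k=\kappa\,\pi(x(t_k))$ fails, whatever the aligned start, frame instants and disturbance.
\end{definition}

\begin{definition}
\label{def:valid}
A classifier $f\colon Y\to\{\pm1\}$ is \textbf{valid} if $f\circ H$ is monotonic and safe for each $H\in\cH$.
A score function $\tilde F\colon Y\to\R$ has \textbf{margin} $\mu>0$ if both classifiers $\sign(\tilde F\pm\mu)$ are valid.
\end{definition}

Validity refers to one sensor map at a time, and to the same $\kappa$, $\gb$ and $h$ that the learner faces.
The learner is therefore given no extra steering authority.
Lemma~\ref{lem:slopes} relates these definitions to the conditions of~\cite{clark}.

The learner knows a class $\cF$ of classifiers, such as the signs of a parametrized family of scores.
Consider a complete binary tree whose internal nodes are measurements, with the two edges leaving each node labeled $\pm1$.
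The tree is \emph{shattered} if, for every branch, some $f\in\cF$ assigns to each node on the branch the label of the edge taken.
The \textbf{Littlestone dimension} $\Ldim\cF$ is the supremum of the depths of shattered trees, with $\Ldim\emptyset=-1$.
It is at most $\log_2|\cF|$.
It equals the least worst-case number of mistakes of a deterministic online predictor of an unknown $f\in\cF$ that is told the true label after \emph{every} prediction~\cite{littlestone}.

\subsection{Control and Learning Laws}
Both of our learners update only after a failure, and use a single frame of the failed run.

\begin{definition}
The \textbf{decisive frame} of a run that fails at $T$ on side $\sigma$ is the last frame with $t_k<T$ and $u_k\ne-\sigma\kappa$.
\end{definition}

This frame exists, since otherwise $\sigma\theta(T)\le-(\kappa-\gb)T<0$, contrary to~\eqref{eq:exit}.
We call its measurement the decisive measurement.
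To have it available, the robot stores one measurement for each side.

The \textbf{switching learner} keeps a set $V\subset\cF$, initially $\cF$.
Let $V_{y,s}=\{f\in V\colon f(y)=s\}$.
Following Littlestone's algorithm, it steers by
\begin{equation}
\label{eq:soa}
u=\kappa\,\arg\max_{s=\pm1}\Ldim V_{y,s},
\end{equation}
with ties broken arbitrarily.
After a failure on side $\sigma$ with decisive measurement $y$, it replaces $V$ by $V_{y,-\sigma}$.

The \textbf{continuous learner} applies when $Y\subset\R^l$ and $\|y\|\le R$.
Here $y$ may be a vector of fixed features, including a constant.
The learner uses the control law of~\cite{clark} with a clipped linear score:
\begin{equation}
\label{eq:law}
\omega=\gamma\tilde F,\qquad v=\beta e^{-\alpha\tilde F^2},\qquad \tilde F=\sat(w^Ty),
\end{equation}
where $\alpha\ge0$, $\beta,\gamma>0$, and $\sat$ clips to $[-1,1]$.
Thus $\kappa=\gamma e^\alpha/\beta$, and full lock occurs exactly when $|w^Ty|\ge1$.
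One may take $h$ to be $\beta$ times the frame period.
The weights start at $w=0$.
After a failure on side $\sigma$ with decisive measurement $y$,
\begin{equation}
\label{eq:update}
w\leftarrow w-\sigma y/R^2 .
\end{equation}

Neither learner needs to know $\gb$, $h$, $\theta^*$ or $d^*$.

\section{Closed-Loop Analysis}
This section first proves that every valid classifier gives the decisive measurement the label $-\sigma$, and then counts failures.
Throughout,
\[
a=\kappa+\gb,\qquad b=\kappa-\gb,\qquad E(\theta)=1-\cos\theta .
\]
The model is symmetric under $(x,u,g)\mapsto(-x,-u,-g)$, so we usually treat the left side only.

\subsection{Critical States}
Let $C^+$ be the set of states at which the decisive frame of some left failure occurs, over all runs with all command sequences.
The corresponding set for right failures is $C^-=-C^+$.

A good controller may never visit the states into which a learner wanders.
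The first lemma shows that each such state can also be reached along an arc that is comparable with it.

\begin{lemma}
\label{lem:arc}
Let a run visit $z=(\theta_z,d_z)\in X$.
Then $z$ is the end point of a solution of~\eqref{eq:dyn} in $X$ that starts at an aligned state and has $u=\kappa\sign\theta_z$ and $g=\gb\sign\theta_z$.
Every point $x$ of this arc satisfies $x\le z$ if $\theta_z\ge0$, and $x\ge z$ if $\theta_z<0$.
\end{lemma}
\begin{proof}
If $\theta_z=0$, the arc is the point $z$.
By symmetry, let $\theta_z>0$.
Let $s$ be the last instant before the visit at which $\theta=0$.
Between $s$ and the visit, the derivative of $d-E(\theta)/a$ is
\[
(1-\dot\theta/a)\sin\theta\ge0 .
\]
Hence $\zeta=d_z-E(\theta_z)/a$ satisfies $-d^*<d(s)\le\zeta<d_z$.
The arc is $t\mapsto(at,\ \zeta+E(at)/a)$ for $0\le t\le\theta_z/a$, and both of its coordinates increase.
\end{proof}

We can now characterize the safe monotonic rules.

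\begin{theorem}
\label{thm:label}
A monotonic steering rule $\pi$ is safe if and only if
\begin{equation}
\label{eq:labels}
\pi=-1\text{ on }C^+\quad\text{and}\quad\pi=+1\text{ on }C^- .
\end{equation}
Consequently, if $f$ is valid, then
\begin{enumerate}
\item $f(y)=-\sigma$ for the decisive measurement $y$ of every failure on side $\sigma$, under any controller, and
\item the controller $u_k=\kappa f(y_k)$ never fails, however the sensor map changes within $\cH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any controller that applies $-\kappa$ at all frames in $C^+$ and $+\kappa$ at all frames in $C^-$.
A failure of this controller could have no decisive frame, so it never fails.
Thus~\eqref{eq:labels} is sufficient.

For necessity, let $z\in C^+$ and suppose that $\pi(z)=+1$.
Fix a run that fails on the left at $T$ and has its decisive frame at $x(t_k)=z$.
We construct a failing run of $\pi$ in two steps.

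\underline{Step 1:} Some run of $\pi$ has a frame at a state $z'\ge z$ with $\pi(z')=+1$.
Start at the initial point of the arc of Lemma~\ref{lem:arc}, with the disturbance given there.
Space the frames evenly, at most $h$ apart, so that one falls at the end of the arc.

If $\theta_z\ge0$, every point of the arc is at most $z$.
By monotonicity $\pi=+1$ on the arc, so the run follows it and we take $z'=z$.
If $\theta_z<0$, the run follows the arc for as long as $\pi=-1$ at the frames.
Since $\pi(z)=+1$, there is a first frame on the arc at which $\pi=+1$.
Its state $z'$ satisfies $z'\ge z$.

\underline{Step 2:} This run can be continued to a failure.
From $z'$, use the disturbance and frame gaps that the fixed run had after $t_k$, and shift $t$ so that the two runs are simultaneous.
In the first gap the new command is $\kappa\ge u_k$.
In all later gaps the fixed run has the smallest possible command $-\kappa$.
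Hence, until one of the runs fails, the new heading is at least the old heading.
Since $\sin$ increases on $[-\pi/2,\pi/2]$, the new offset is also at least the old offset.
The fixed run reaches $\theta^*$ or $d^*$ at $T$, so the new run fails no later than $T$.

Thus a safe monotonic rule equals $-1$ on $C^+$, and by symmetry $+1$ on $C^-$.
Applying this to $f\circ H_k$ gives statement 1).
Together with the first paragraph, it also gives statement 2).
\end{proof}

\begin{remark}
The learner's runs may also start at any state that some run can visit.
Prefixing that run shows that decisive frames still lie in $C^\pm$.
A failure may then have no decisive frame.
In that case the robot steered fully away from the outset, and by the comparison in Step 2 no controller could have avoided failure.
The upper bounds below hold for all other failures.
\end{remark}

\subsection{Score Functions With Bounded Slopes}
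Next, we locate $C^+$ in order to exhibit valid classifiers.
Let
\[
B(x)=d+E(\max\{\theta,0\})/b,\qquad \delta=2\kappa h/b .
\]
The value $B(x)$ is the largest offset reached from $x$ under full right lock and the worst disturbance.
Along~\eqref{eq:dyn}, $\dot B=(1+\dot\theta/b)\sin\theta$ when $\theta>0$, and $\dot B=\sin\theta$ otherwise.
Therefore
\begin{equation}
\label{eq:Bdot}
\dot B\le 2\kappa/b,\qquad \dot B\le0\ \text{ if }u=-\kappa\text{ or }\theta\le0 .
\end{equation}

\begin{lemma}
\label{lem:locate}
Every $(\theta,d)\in C^+$ satisfies either $\theta\ge\theta^*-ah$, or
\[
\theta\ge-ah,\quad B(\theta,d)\ge d^*-\delta,\quad d>-\gb d^*/\kappa-h .
\]
\end{lemma}
\begin{proof}
During the gap after the decisive frame, $\theta$ grows by at most $ah$ and $B$ by at most $\delta$.
Neither grows afterwards.
A failure with $\theta(T)=\theta^*$ thus gives the first alternative.
A failure with $d(T)=d^*$ has $\theta(T)\ge0$ and $B(x(T))\ge d^*$, which gives the bounds on $\theta$ and $B$.
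The proof of Lemma~\ref{lem:arc} shows that $E(\max\{\theta,0\})<a(d+d^*)$.
Hence $b(d^*-\delta-d)<a(d+d^*)$, which is the bound on $d$.
\end{proof}

The conditions of~\cite{clark} are that $F=\tilde F\circ H$ is continuously differentiable, vanishes at the origin, and has negative partial derivatives.
We require them uniformly over $H\in\cH$:
\begin{equation}
\label{eq:slopes}
\begin{gathered}
F(0)=0,\qquad 0<m_\theta\le-\partial F/\partial\theta\le M_\theta,\\
0<m_d\le-\partial F/\partial d\le M_d .
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:slopes}
Let~\eqref{eq:slopes} hold on $X$, and let $4\kappa h<bd^*$.
Then $\tilde F$ has margin $\mu$ for every $\mu>0$ that is at most each of
\begin{align*}
\mu_1&=m_d\,d^*/2-M_\theta\,ah,\\
\mu_2&=m_\theta\sqrt{bd^*-4\kappa h}-M_d\,(\gb d^*/\kappa+h),\\
\mu_3&=m_\theta(\theta^*-ah)-M_d\,d^* .
\end{align*}
\end{lemma}
\begin{proof}
Let $x=(\theta,d)\in C^+$.
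We bound $F(x)$ by integrating~\eqref{eq:slopes} along the segment from $0$ to $x$.
In the first alternative of Lemma~\ref{lem:locate}, $F(x)<-\mu_3$.
In the second, $d>d^*/2$ gives $F(x)<-\mu_1$.
If instead $d\le d^*/2$, then $E(\max\{\theta,0\})\ge bd^*/2-2\kappa h>0$.
Since $E(\theta)\le\theta^2/2$, we get $\theta\ge\sqrt{bd^*-4\kappa h}$, and so $F(x)<-\mu_2$.

Thus $F<-\mu$ on $C^+$, and by symmetry $F>\mu$ on $C^-$.
The rules $\sign(F\pm\mu)$ are monotonic and satisfy~\eqref{eq:labels}.
\end{proof}

\begin{remark}
As an example, in meters and radians, let $d^*=1$, $\theta^*=\pi/2$, $\kappa=2$ and $\gb=1/2$.
This admits bends of radius $3$\,m.
Let $h=1/30$, which corresponds to $0.5$\,m/s at $15$\,Hz.
Any score with $F(0)=0$, heading slope in $[-2,-1]$ and offset slope in $[-1,-1/2]$ then has margin $1/12$.
\end{remark}

\subsection{Number of Failures}
We now prove the main result.

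\begin{theorem}
\label{thm:main}
Let $D=\Ldim\cF<\infty$.
In every environment for which $\cF$ contains a valid classifier, the switching learner fails at most $D$ times in total.

Conversely, suppose that a safe monotonic steering rule exists and that no member of $\cF$ is constant.
Then every deterministic learner fails at least $D$ times in some such environment.
It fails at least $D-2$ times in some such environment whose runs all start at the origin.
Every randomized learner fails at least $D/2$ times in expectation in some such environment.
\end{theorem}
\begin{proof}
\underline{Upper bound:}
By Theorem~\ref{thm:label}, a valid classifier is never removed from $V$, so $\Ldim V\ge0$ always.
At the decisive frame of a failure on side $\sigma$, rule~\eqref{eq:soa} chose $s=\sigma$.
Hence $\Ldim V_{y,\sigma}\ge\Ldim V_{y,-\sigma}$.
Joining trees shattered by these two sets under the root $y$ shows that $\Ldim V\ge1+\Ldim V_{y,-\sigma}$.
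Each failure therefore lowers $\Ldim V$ by at least one.

\underline{Lower bounds:}
Fix a safe monotonic rule $\pi_0$ and a shattered tree of depth $D$.
We descend the tree, one level per run, and let $f\in\cF$ realize the resulting branch.
Take $\cH=\{H\colon f\circ H=\pi_0\}$, so that $f$ is valid.
Since $f$ takes both values, the environment may show at a state $x$ any $y$ with $f(y)=\pi_0(x)$.

Choose $0<h'<\min\{h,d^*,\theta^*/a\}$, and let $z=(0,\,d^*-E(\gb h')/\gb)$.
A run from $z$ with $g=\gb$, $t_1=h$ and $u_0\ge0$ fails on the left by the instant $h'$.
Thus $z\in C^+$, and $\pi_0(\pm z)=\mp1$ by Theorem~\ref{thm:label}.

At a node $y$, pick $s\in\{\pm1\}$, start a run at $sz$ with $g=s\gb$, and show $y$.
Stop the run at $h'$ if it has not failed, and follow the edge $-s$.
The run fails if $su_0\ge0$.
For a deterministic learner, $u_0$ depends only on $y$ and the past, so we may pick $s=\sign u_0$.
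For a randomized learner, pick the signs $s$ by independent fair coins.
Each run then fails with probability at least $1/2$, and some branch gives at least $D/2$ expected failures.

\underline{Starts at the origin:}
Let $D\ge2$.
Follow the edges $+1$ and $-1$ at the first two nodes, and call these nodes $y^{+1}$ and $y^{-1}$.
At each later node $y$, simulate two runs $x^+$ and $x^-$ from the origin.
Both use the learner's commands, with $g=\gb$ and $g=-\gb$ respectively, so $x^-\le x^+$ until one fails.
At each frame, show $y^{r}$ if $\pi_0(x^-)=\pi_0(x^+)=r$, and show $y$ otherwise.
In the latter case, monotonicity gives $\pi_0(x^\pm)=\mp1$.

The two headings differ by $2\gb t$, so one of the runs fails.
Declare the first to fail, say $x^s$, to be the real run, and follow the edge $-s$.
Every measurement shown then has the label that $\pi_0$ gives to the real state.
\end{proof}

For example, suppose that some setting of the weights of a neural network, stored in $n$ bits, gives a valid classifier.
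Then $n$ failures suffice, although~\eqref{eq:soa} may be expensive to evaluate.
For linear scores, the continuous learner is inexpensive and also tolerates errors.

Call a failure \emph{corrupted} if its side is misreported, or if its decisive measurement comes from a sensor map outside $\cH$.
The learner uses the reported side, and skips the update if that side has no decisive frame.

\begin{theorem}
\label{thm:linear}
Let $Y\subset\R^l$ with $\|y\|\le R$.
Suppose that the score $w_*^Ty$ has margin $\mu$ for some unit vector $w_*$.
\begin{enumerate}
\item If at most $K$ failures are corrupted, the continuous learner~\eqref{eq:law}--\eqref{eq:update} fails at most
\[
3R^2/\mu^2+2K(1+R/\mu)
\]
times.
\item If none is corrupted, the switching learner, on a finite class determined by $l$ and $R/\mu$, fails at most $l\log_2(1+4R/\mu)$ times.
\end{enumerate}
\end{theorem}
\begin{proof}
Applying Theorem~\ref{thm:label} to $\sign(w_*^Ty\pm\mu)$ gives
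\begin{equation}
\label{eq:margin}
-\sigma\,w_*^Ty\ge\mu
\end{equation}
at every uncorrupted failure.
The rest of 1) is the perceptron argument~\cite{novikoff,freund}.
At the frame used in~\eqref{eq:update} we have $u\ne-\sigma\kappa$, that is, $-\sigma w^Ty<1$.
Each update therefore raises $\|w\|^2$ by at most $3/R^2$.
It raises $w_*^Tw$ by at least $\mu/R^2$ if the failure is uncorrupted, and lowers it by at most $1/R$ otherwise.
After $N$ failures,
\[
(N-K)\mu/R^2-K/R\le w_*^Tw\le\sqrt{3N}/R .
\]
Hence $N\le\sqrt{3N}R/\mu+K(1+R/\mu)$.
The bound follows from $\sqrt{3N}R/\mu\le N/2+3R^2/(2\mu^2)$.

For 2), take a $\mu/(2R)$-net of the unit sphere with at most $(1+4R/\mu)^l$ points, and the linear classifiers that they define.
By~\eqref{eq:margin}, the point nearest to $w_*$ labels every decisive measurement with $-\sigma$.
This is the only property of a valid classifier used in the upper bound of Theorem~\ref{thm:main}.
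\end{proof}

If failures can be detected at a small offset $d^*$, accurate path-following costs only logarithmically many of them.

\begin{corollary}
\label{cor:accuracy}
Let $Y\subset\R^l$ with $\|y\|\le R$.
For a unit vector $w_*$, let the score $w_*^Ty$ satisfy~\eqref{eq:slopes} for $|\theta|<\theta^*$ and all sufficiently small $|d|$, uniformly over $\cH$.
There is $c_0>0$ such that, for all sufficiently small $d^*$ and all $h\le c_0d^*$, some learner fails at most
\[
l\log_2\bigl(1+16R/(m_d\,d^*)\bigr)
\]
times.
\end{corollary}
\begin{proof}
Take $c_0=\min\{m_d/(4M_\theta a),\,b/(8\kappa)\}$ in Lemma~\ref{lem:slopes}.
Then $\mu_1\ge m_dd^*/4$.
As $d^*\to0$, $\mu_2$ is of order $\sqrt{d^*}$ and $\mu_3\to m_\theta\theta^*$.
Apply Theorem~\ref{thm:linear} with $\mu=m_dd^*/4$.
\end{proof}

\subsection{Other Vehicles}
The same frame can be used when the heading lags behind the command, provided that the corridor leaves room to turn.
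Replace the first equation of~\eqref{eq:dyn} by the requirement that $\theta$ be continuous and
\begin{equation}
\label{eq:lag}
\Bigl|\theta(t)-\theta(s)-\int_s^tu\Bigr|\le\eta+\gb\,(t-s),\qquad s\le t .
\end{equation}
A steering delay or first-order lag of length $t_{\rm lag}$ satisfies~\eqref{eq:lag} with $\eta=2\kappa t_{\rm lag}$.

\begin{lemma}
\label{lem:lag}
Let $\eta'=\eta+2\kappa h<\theta^*$ and $d'=d^*-(\theta^*+\eta')/b>0$.
Under~\eqref{eq:lag}, every left failure from an aligned start with $|d_0|<d'$ has a decisive frame.
Its state is at least $(-\eta',d')$ or at least $(\theta^*-\eta',-d^*)$.
\end{lemma}
\begin{proof}
Let $s$ be the instant of the decisive frame, or $0$ if there is none.
By~\eqref{eq:lag}, $\theta(T)\le\theta(s)+\eta'-b(T-s)$.
If $\theta(T)=\theta^*$, then $\theta(s)\ge\theta^*-\eta'$.
If $d(T)=d^*$, then $\theta(T)\ge0$, so $\theta(s)\ge-\eta'$ and $T-s\le(\theta^*+\eta')/b$.
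As $|\dot d|\le1$, we get $d(s)\ge d'$.
Neither alternative holds at the start, so the decisive frame exists.
\end{proof}

Suppose that each $\tilde F\circ H$ is nonincreasing on the closure of $X$, is below $-\mu$ at these two states, and is above $\mu$ at their mirror images.
Then $\tilde F$ labels all decisive measurements correctly with margin $\mu$.
The upper bounds of Theorems~\ref{thm:main} and~\ref{thm:linear} hold for these vehicles and starts, with this condition in place of Definition~\ref{def:valid}.

\begin{remark}
The proof of Theorem~\ref{thm:label} is unchanged when $\sin\theta$ is replaced by $\theta$ and $E(\theta)$ by $\theta^2/2$.
It therefore applies to each axis of a system $\ddot d_i=u_i+g_i$ with position and speed limits, started at rest, if gravity and coupling satisfy $|g_i|\le\gb_i<\kappa_i$.
For axis $i$, the other coordinates are part of the sensor map, and a failure of another axis is a stop.
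If each class $\cF_i$ contains a valid classifier and the failing axis is reported, there are at most $\sum_i\Ldim\cF_i$ failures.
\end{remark}

\section{Learning Without Monotonicity}
This section shows that a safe classifier in $\cF$ is not enough.
The construction is a combination lock, as in~\cite{kal}.
Here it must be realized by the unicycle, and the instant of failure must not reveal which command was fatal.

Fix $\kappa$, $\gb$, $\theta^*$ and $d^*$.
Choose $\tau>0$ such that
\begin{equation}
\label{eq:tau}
a\tau\le\min\{1,\theta^*/2\},\qquad \tau+E(a\tau)/b\le d^*/2 .
\end{equation}
Let $h=\tau/m$, with $m$ so large that $2ah<\theta^*$ and $\delta<d^*/2$.
Let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$, and let $Y=\{e_0,\dots,e_m,-e_m\}$.
The class $\cF_m$ consists of the linear classifiers
\[
f_\xi(y)=\sign(\xi^Ty),\qquad \xi\in\{\pm1\}^{m+1},\quad \xi_m=1 .
\]
Its Littlestone dimension is $m$, so $m$ failures suffice whenever it contains a valid classifier.

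Let $G^+$ be the set of $x\in X$ such that
\[
\theta\ge\theta^*-ah,\quad\text{or}\quad \theta\ge-ah\ \text{ and }\ d^*-\delta\le B(x)<d^*,
\]
and let $G^-=-G^+$.
These sets are disjoint.
Indeed, a common point would have $|\theta|\le ah$, hence $d\ge d^*-\delta-E(ah)/b>0$, and by symmetry $d<0$.
For $0\le k<m$, define the sensor map
\[
H_k^\xi(x)=\begin{cases}
-e_m&\text{if }x\in G^+\text{ and }\xi_k=+1,\\
e_m&\text{if }x\in G^-\text{ and }\xi_k=-1,\\
e_k&\text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:guard}
The controller $u=\kappa f_\xi(y)$ never fails, however the sensor map changes among the $H_k^\xi$.
\end{lemma}
\begin{proof}
The controller applies $-\kappa$ on $G^+$ and $+\kappa$ on $G^-$.
We show by induction over the gaps that $\theta<\theta^*$ and $B<d^*$, as is true at the start.
If a gap begins in $G^+$, neither quantity grows.
Otherwise it begins with $\theta<\theta^*-ah$, so $\theta$ stays below $\theta^*$.
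It also begins with $B<d^*-\delta$ or with $\theta<-ah$, and in both cases $B$ stays below $d^*$ by~\eqref{eq:Bdot}.
Since $d\le B$, there is no left failure.
The right side is symmetric.
\end{proof}

A \emph{plan} is a vector $p\in[-\kappa,\kappa]^m$.
A run with frames $t_k=kh$ \emph{follows} $p$ if $|u_k-p_k|\le\gb/4$ at each of its frames.
The next lemma attaches to each plan a failure that looks the same for almost all $\xi$.

\begin{lemma}
\label{lem:plan}
There is $c>0$, independent of $m$, such that the following holds for all large $m$.
Every plan $p$ has an instant $T\in(0,\tau]$ and a side $\sigma$ such that all but a fraction $e^{-2cm}$ of the vectors $\xi$ \emph{fit} $p$, in this sense:
with sensor map $H_k^\xi$ at frame $k$, the environment can choose the start and disturbance so that a run following $p$ shows $e_0,e_1,\dots$ and fails at $T$ on side $\sigma$.
\end{lemma}
\begin{proof}
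Regard $p$ as a step function on $[0,\tau]$, and let $P(t)=\int_0^tp$.
By symmetry, assume $\int_0^\tau\sin P\ge0$, and take $\sigma=+1$.
Define the constants
\[
\nu=\frac{\gb\tau}{16},\quad
\epsilon=\min\Bigl\{\frac{\nu}{4a},\frac{E(\nu/2)}{b}\Bigr\},\quad
\lambda_0=\frac{\gb\epsilon^2}{4}<\nu\epsilon .
\]

\underline{The failure instant:}
Let $\theta_0(t)=P(t)+\gb t/2$ and $S(t)=\int_0^t\sin\theta_0$.
Both $P$ and $\theta_0$ lie in $[-1,1]$, where $\cos\ge1/2$.
Hence $S(\tau)\ge\gb\tau^2/8=2\nu\tau$.
Let $T$ maximize $S(t)-\nu t$ on $[0,\tau]$.
Then $T>0$ and
\begin{equation}
\label{eq:approach}
S(T)-S(t)\ge\nu(T-t),\qquad 0\le t\le T .
\end{equation}
In particular $\theta_0(T)\ge\nu$, and so $T\ge\nu/a>\epsilon$.

\underline{A family of runs:}
For $q\in[0,\gb]$, let
\[
\theta_q(t)=\theta_0(t)-q\max\{t-T+\epsilon,0\} .
\]
While the commands follow $p$, the environment can produce this heading, since $g=\dot\theta_q-u_k$ lies in $[-3\gb/4,3\gb/4]$.
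The quantity $\lambda=\int_0^T(\sin\theta_0-\sin\theta_q)$ is continuous in $q$.
It is $0$ at $q=0$ and at least $\lambda_0$ at $q=\gb$.

For each $\lambda\in[0,\lambda_0]$, choose a corresponding $q$.
Let $x_\lambda$ be the solution with heading $\theta_q$ and initial offset $d^*-S(T)+\lambda$.
Its offset at $T$ is $d^*$.
On $[0,T-\epsilon]$ we have $x_\lambda=x_0+(0,\lambda)$, and the offset is below $d^*$ by~\eqref{eq:approach}.
On $[T-\epsilon,T]$ we have $\theta_q\ge\nu-2a\epsilon\ge\nu/2$.
There the offset increases strictly, and
\begin{equation}
\label{eq:doomed}
B(x_\lambda)\ge d^*-\epsilon+E(\nu/2)/b\ge d^* .
\end{equation}
Throughout $[0,T]$, $|\theta_q|\le a\tau$ and the offset is at least $d^*-\tau>0$.
By~\eqref{eq:tau}, each $x_\lambda$ is thus a run that fails on the left exactly at $T$.
It never meets $G^-$, and never has $\theta\ge\theta^*-ah$.

\underline{The measurements:}
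Let $J=\lfloor\lambda_0/\delta\rfloor$.
Since $\delta=2\kappa\tau/(bm)$, we have $J\ge c_1m$ for a constant $c_1>0$ and all large $m$.
For $0\le j<J$, let $I_j$ be the set of frames at which $x_{j\delta}$ is in $G^+$.
By~\eqref{eq:doomed}, every $k\in I_j$ has $kh<T-\epsilon$, and therefore
\[
d^*-(j+1)\delta\le B(x_0(kh))<d^*-j\delta .
\]
The sets $I_j$ are thus disjoint subsets of $\{0,\dots,m-1\}$.
At least $J/2$ of them have at most $2/c_1$ elements.

If $\xi_k=-1$ for all $k\in I_j$, then the run $x_{j\delta}$ shows $e_k$ at every frame $k$, so $\xi$ fits $p$.
For uniformly random $\xi$, these events are independent over $j$.
The probability that none occurs is at most $(1-2^{-2/c_1})^{c_1m/2}$, which we write as $e^{-2cm}$.
\end{proof}

\begin{theorem}
\label{thm:hard}
Fix $0<\gb<\kappa$, $\theta^*$ and $d^*$.
Let $m$ be sufficiently large, and let $h=\tau/m$.
For every learner, deterministic or randomized, there are $f\in\cF_m$ and an environment such that
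\begin{enumerate}
\item the controller $u=\kappa f(y)$ never fails, however the sensor maps of this environment are switched, and
\item the learner fails at least $e^{cm}$ times with probability at least $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Draw $\xi$ uniformly at random, and use the sensor maps $H_k^\xi$.
Lemma~\ref{lem:guard} gives 1) for $f=f_\xi$.

Fix a finite $\gb/4$-net $\Gamma$ of $[-\kappa,\kappa]$.
Before each run, the environment draws a fresh plan $p$ uniformly from $\Gamma^m$.
If $\xi$ fits $p$, it proceeds as in Lemma~\ref{lem:plan}.
Otherwise it starts the run at the origin, sets $g=0$, and stops the run at the instant $T$ of the plan.
By~\eqref{eq:tau}, such a run does not fail or meet $G^\pm$, so it also shows $e_0,e_1,\dots$.
In both cases, the environment stops the run as soon as a command does not follow $p$.
Call the run \emph{complete} if this does not happen.

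Compare this with an ideal experiment that uses the same plans and the same random choices of the learner.
In it, the measurements are always $e_0,e_1,\dots$, incomplete runs are stopped in the same way, and every complete run is reported as a failure with the instant and side of its plan.
The ideal experiment does not involve $\xi$.
Given the past, the learner's responses to $e_0,\dots,e_{m-1}$ are independent of the new plan.
Each run is therefore complete with conditional probability at least $|\Gamma|^{-m}$, and almost surely infinitely many runs are complete.

Let $N=\lceil e^{cm}\rceil$.
The plans of the first $N$ complete ideal runs are independent of $\xi$.
By Lemma~\ref{lem:plan}, $\xi$ fits all of them with probability at least $1-Ne^{-2cm}\ge1/2$.
In that event, the learner's observations in the two experiments agree through the $N$th complete run, so it fails $N$ times.
Some fixed $\xi$ attains at least this probability.
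\end{proof}

\begin{remark}
Stops are needed only against randomized learners.
Against a deterministic learner, the environment can take $p$ to be the learner's own responses to $e_0,\dots,e_{m-1}$.
For a suitable $\xi$, each of the first $N$ runs then fails.
\end{remark}

\section{Discussion \& Future Work}
Monotonicity was introduced in~\cite{clark} to certify a given score.
Our results show that the mere existence of a safe monotonic score makes steering learnable from failures.
A safe rule may behave arbitrarily at states that it never visits, and those are the states in which a learner fails.
Monotonicity determines the rule at exactly the frames that the learner needs.
For the class $\cF_m$, this is the difference between $m$ and $e^{cm}$ failures.

Several limits of the results should be noted.
The guarantee is on the total number of exits from $X$.
We do not show that $d(t)\to0$, or that the learned score is itself monotonic, and a failure may come late if an unfamiliar scene does.
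Validity concerns the full-lock controller built from the sign of a score; we have not shown that it follows from safety of a smooth controller with the same steering limit.
The constant $c$ in Theorem~\ref{thm:hard} is small, so that result is asymptotic.
We report no experiments.

Three questions remain.
First, both learners need the side of each failure, and we do not know the optimal bound without it.
Second, Lemma~\ref{lem:lag} treats lagging vehicles only when there is room to turn, and an exact analogue of Theorem~\ref{thm:label} for cars with a steering-rate limit is open.
Lastly, turning in place yields measurements that are ordered by heading and require no failure.
It would be useful to know for which classes they lower the bound of Theorem~\ref{thm:main}.

\end{document}
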